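\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=26mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{\bf Stable Chattering of Markov-Dubins Paths\\ between Two Obstacles in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf A Markov-Dubins path is a shortest curve of bounded curvature between two oriented points. Without obstacles it has at most three smooth arcs, both in the plane and in space. We prove that in space this finite structure can be destroyed by obstacles as simple as two overlapping ellipsoids. Suppose that two smooth obstacles meet along a crease and that three explicit open conditions hold at one of its points. Then, for a nonempty open set of endpoint data, every shortest path contains infinitely many helicoidal arcs and touches the two obstacles alternately before it joins the crease. This persists under small perturbations of the obstacles. The distances $t_n$ from the contacts to their accumulation point satisfy $t_{n+1}\sim\kappa\,t_n^2/\log(1/t_n)$, with an explicit constant $\kappa$ for each obstacle. They thus decrease doubly exponentially, in contrast with the geometric rates in the examples of Fuller and Robbins. If a sign in the third condition is reversed, the same construction of endpoint data gives paths that reach the crease after two arcs.}
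\end{abstract}

\begin{verse}{\bf Key words.} {\sf Markov-Dubins path, Bounded curvature, Optimal control, State constraints, Chattering, Abnormal extremal.}\end{verse}
\begin{verse}{\bf AMS subject classifications.} {\sf Primary 49K15, 49N60\ \ Secondary 53A04}\end{verse}

\section{Introduction}

Dubins~\cite{Dubins} answered a question of Markov by showing that a shortest planar curve of bounded curvature, with given endpoints and tangents, is made of at most three circular arcs and line segments. Proofs by optimal control are due to Sussmann and Tang~\cite{SusTan} and to Boissonnat, C\'er\'ezo and Leblond~\cite{BCL}. Sussmann~\cite{Sus95} showed that the only further possibility in space is a single smooth {\em helicoidal arc}, which has maximal curvature and nonvanishing torsion. Among polygonal obstacles in the plane, shortest paths are still finite concatenations of circular arcs and segments~\cite{FW,JC}.

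Kaya~\cite{Kaya} characterized the abnormal solutions of the planar problem and showed that they are also normal. He used the finite structure to reduce the problem to an optimization over a few switching times, and later did the same for interpolating curves~\cite{KayaInt}. Two extensions are proposed at the end of~\cite{Kaya}: to three dimensions, and to state constraints that model terrain and no-go areas. An aircraft calls for both at once. The first question is then whether a shortest path still has finitely many arcs, at least for analytic obstacles and generic data. For paths without a curvature bound around one analytic obstacle, finiteness was proved by Albrecht and Berg~\cite{AB}.

An accumulation of infinitely many arcs is called {\em chattering}. It was discovered by Fuller~\cite{Fuller}, and it can be stable under perturbation~\cite{Kupka,ZB}. Sussmann~\cite{Sus97} established it for the variant of the Markov-Dubins problem in which the control is the derivative of the curvature. Robbins~\cite{Robbins} showed that it can be caused by a state constraint of order three. Neither mechanism applies here: the control is the curvature itself, and an obstacle is a constraint of order two.

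In the present paper, we show that the answer to the above question is negative. We consider two smooth obstacles whose boundaries meet along a crease. We assume that both are convex in the direction of the crease, whose curvature is below the bound; that the groove between them is narrow enough; and that its walls twist in a certain sense. These are conditions (A1)--(A3) below. Theorem~\ref{main} states that, for a nonempty open set of endpoint data, every shortest path chatters between the two obstacles. The theorem describes all the arcs and contacts before the crease, gives the asymptotic law of the contact times, and shows that small perturbations of the obstacles do not remove the chattering. Hence no finite list of smooth arcs describes these solutions, even generically. To our knowledge, chattering has not been established before for this problem. Theorem~\ref{finite} shows that the sense of the twist is decisive.

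The cause of the phenomenon is an abnormal extremal which, unlike those in~\cite{Kaya}, is not normal. It appears when the problem is magnified near the crease, and it ends by sliding down one wall at maximal curvature. In the magnified problem the wall exerts no force during this slide. In the true problem the wall would have to pull, which it cannot do. The path leaves the wall and meets the opposite one, where it faces the same situation on a much smaller scale.

The paper is organized as follows. Section~2 states the problem and the conditions. In Section~3, we show that shortest paths join the crease, and we apply the maximum principle. Section~4 studies the abnormal limit. The theorems and two examples are in Section~5, and Section~6 concludes the paper.

\section{Markov-Dubins Problem with Two Obstacles}

We scale the curvature bound to one. Let $h_1,h_2\in C^\infty(\R^3)$. The {\em obstacles} are the sets $\{h_i<0\}$, and {\em wall $i$} is $\{h_i=0\}$. Dots denote derivatives with respect to the arc length $s$. The problem is
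\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & s_f\\[1mm]
\mbox{s.t.} & z(0)=p_0,\ \ \dot z(0)=v_0,\ \ z(s_f)=p_f,\ \ \dot z(s_f)=v_f,\\[1mm]
& |\dot z|=1,\ \ |\ddot z|\le1\ \mbox{a.e.},\ \ h_1(z)\ge0,\ \ h_2(z)\ge0,
\end{array}\right.
\]
with $z\in W^{2,\infty}(0,s_f;\R^3)$. The {\em endpoint data} form a point of $(\R^3\times S^2)^2$. A curve satisfying the last line is called {\em feasible}. By the Arzel\`a--Ascoli theorem, (P) has a solution whenever a feasible curve joins the data.

Let $q$ be a point at which the walls meet transversally. Near $q$ their intersection is a curve $\Gamma$, the {\em crease}, which we orient and parameterize by arc length, with $\Gamma(0)=q$. Multiply each $h_i$ by a constant so that $n_i:=\nabla h_i(q)$ is a unit vector, and put
\[
e:=\dot\Gamma(0),\qquad k:=-\ddot\Gamma(0),\qquad
K:=\{w\in e^\perp:\ \ip{n_1}{w}\ge0,\ \ip{n_2}{w}\ge0\}.
\]
The wedge $K$ is the cross-section of the groove. Let $f_1,f_2$ be the unit vectors along its edges, with $f_i\perp n_i$. Differentiating $h_i(\Gamma)=0$ twice gives $\ip{n_i}{k}=D^2h_i(q)(e,e)$. The first condition is
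\begin{itemize}
\item[(A1)] $|k|<1$, and $\ip{n_i}{k}>0$ for $i=1,2$.
\end{itemize}
Since $|k|<1$, there is a unique $\alpha_i>0$ such that
\[
u_i:=\alpha_if_i-k
\]
is a unit vector, and $\ip{u_i}{f_i}>0$. This vector is the principal normal at $q$ of the curve of curvature one that descends along wall $i$ and meets the crease tangentially. The other two conditions are
\begin{itemize}
\item[(A2)] $\ip{u_1}{f_2}>0$ and $\ip{u_2}{f_1}>0$;
\item[(A3)] $\gamma_i:=-3D^2h_i(q)(e,u_i)-D^3h_i(q)(e,e,e)>0$ for $i=1,2$.
\end{itemize}
For $k$ tending to zero, (A2) says that the groove has an acute angle. Along the unit circle through $q$ with tangent $e$ and normal $u_i$, one has $h_i=-\gamma_is^3/6+O(s^4)$. So (A3) makes this circle arrive at $q$ from outside obstacle $i$. The three conditions are open with respect to $q\in\Gamma$ and to $C^3$ perturbations of $h_1,h_2$.

{\em We assume {\rm (A1)} and {\rm (A2)} throughout. Condition {\rm (A3)} is not used until Section~5.}

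We record some consequences. By (A1), $k$ is a positive combination of $f_1$ and $f_2$, so at least one $\ip{k}{f_i}$ is positive. Then (A2) gives $\ip{f_1}{f_2}>0$, and so both $\ip{k}{f_i}$ are positive. A vector of $e^\perp$ has positive products with $f_1$ and $f_2$ exactly when it is a positive combination of $n_1$ and $n_2$. This applies to $k$, $u_1$ and $u_2$; we write
\[
u_i=u_{i1}n_1+u_{i2}n_2,\qquad u_{ij}>0.
\]
As $\ip{n_1}{u_2-u_1}=\alpha_2\ip{n_1}{f_2}>0$, the vectors $n_2,u_1,u_2,n_1$ lie in this order on an arc of length less than $\pi$. After a reflection of space, we may assume that $\det(e,n_2,n_1)>0$. If $\psi$ is the angle between $u_1$ and $u_2$, then
\begin{equation}\label{dets}
\det(e,u_1,u_2)=\sin\psi>0,\qquad \det(e,u_1,n_1)=\ip{u_1}{f_1}>0.
\end{equation}
Statements about wall~1 carry over to wall~2 by exchanging the indices and reversing the sign of the torsion. Finally, for $\{i,j\}=\{1,2\}$, define
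\begin{equation}\label{kappa}
\kappa_i:=\frac{\gamma_i\,\ip{u_j}{f_j}}{6\,\ip{u_i}{f_i}\,\ip{u_i}{f_j}\,\sin\psi}\,.
\end{equation}

Below, $c$ and $C$ are positive constants that depend only on the obstacles, and $A\asymp B$ means $cB\le A\le CB$.

\section{Optimal Approaches to the Crease}

\subsection{Landing and capture}

Near $q$ we use coordinates $(x,w)\in\R\times e^\perp$. Here $\Gamma(x)$ is the point of the crease nearest to $z$, and $w$ is defined by $\ip{n_i}{w}=h_i(z)$, $i=1,2$. The state constraints become exactly $w\in K$.

Fix a small $\ell>0$. A feasible curve of length at most $2\ell$ that starts close to $(q,e)$ is a graph $w(x)$, with $x$, $w$ and $w_x$ of order $O(\ell)$. All graphs below lie in this range. The curvature vector of a graph is an affine function of $w_{xx}$, with coefficients that are smooth in $(x,w,w_x)$, and at the origin this function is $w_{xx}-k$. In particular, $|w_{xx}|\le3$ on feasible graphs, and the curvature is at most $(1+|k|)/2$ when $w_{xx}=0$. Put
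\[
\sigma:=\big(|w|+|w_x|^2\big)^{1/2}.
\]
Since $|(\sigma^2)_x|\le7\sigma$, the function $\sigma$ is uniformly Lipschitz on feasible graphs.

The component of $z_x$ along $\dot\Gamma(x)$ is $1-\ip{\ddot\Gamma(x)}{z-\Gamma(x)}=1+\ip{k}{w}+O(\ell|w|)$. The normal component is $w_x+O(\ell|w_x|+|w|)$. As $\ip{k}{w}\asymp|w|$ on $K$, a feasible graph over $[x_0,x_1]$ satisfies
\begin{equation}\label{excess}
\mbox{length}-(x_1-x_0)\ \asymp\ \int_{x_0}^{x_1}\sigma^2\,dx.
\end{equation}

Choose $\eta>0$ so that the curvature bound holds whenever $|\ip{n_i}{w_{xx}}|\le\eta$ for both $i$. Call a state $(w,w_x)$, with $w\in K$, {\em safe} if
\begin{equation}\label{safe}
\ip{n_i}{w_x}\ge-\sqrt{\eta\,\ip{n_i}{w}},\qquad i=1,2.
\end{equation}
From a safe state, each coordinate $\ip{n_i}{w}$ can be stopped and then moved to rest at zero, with acceleration at most $\eta$ and without becoming negative. This takes an $x$-interval of length at most $C\sigma$.

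\begin{lemma}[Landing]\label{landing}
There is a constant $C$ with the following property. Let $w$ be a feasible graph on $[x_0,x_0+C\sigma_0]$, where $\sigma_0:=\sigma(x_0)\le\ell/C$. Then some feasible graph with the same state at $x_0$ has $\sigma=0$ at $x_0+C\sigma_0$. The same holds with the direction of $x$ reversed.
\end{lemma}
\begin{proof}
It suffices to reach a safe state within an interval of length $O(\sigma_0)$. Let $d:=k/|k|$. Put $\beta:=|k|-\ip{w_{xx}}{d}$ where this number is at least $|k|/2$, and $\beta:=0$ elsewhere. Starting from the given state, solve
\[
\tilde w_{xx}=(1-C_1\Delta)\,w_{xx}+\beta d,\qquad
\Delta:=|\tilde w-w|+|\tilde w_x-w_x|.
\]
Gronwall's inequality gives $\Delta(x)\le C\int_{x_0}^x\beta=O(\ell)$.

Where $\beta=0$, convexity of the curvature in $w_{xx}$ shows that the curvature of $\tilde w$ is at most $1-C_1\Delta(1-|k|)/2+C\Delta$. This is at most one for a suitable $C_1$, independent of $\ell$. Where $\beta>0$, we have
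\[
|w_{xx}+\beta d-k|^2=|w_{xx}-k|^2-\beta^2\le1+O(\ell)-|k|^2/4,
\]
so the curvature bound holds there too. Moreover, by (A1),
\[
\ip{n_i}{\tilde w_x-w_x}\ge\big(\ip{n_i}{d}-O(\ell)\big)\int_{x_0}^x\beta\ \ge\ 0.
\]
Hence $\tilde w$ is feasible.

By construction $\ip{\tilde w_{xx}}{d}\ge|k|/4$. So $\ip{\tilde w_x}{d}>0$ from some $x_1=x_0+O(\sigma_0)$ onwards. Since $d$ is a positive combination of $n_1$ and $n_2$, the two inequalities~\eqref{safe} cannot then fail together. The sets on which they fail are therefore disjoint and relatively open. On the $i$th set, $\sqrt{\ip{n_i}{\tilde w}}$ decreases at a rate of at least $\sqrt\eta/2$, and its value at $x_1$ is $O(\sigma_0)$. So neither set covers $[x_1,x_1+C\sigma_0]$ if $C$ is large. This interval is connected, and hence contains a safe point.
\end{proof}

Let $\Sigma$ be the plane normal to the crease at $\Gamma(\ell/2)$. An {\em optimal approach} is a shortest feasible curve from a given oriented point to $\Sigma$, with final position and direction otherwise free. The proof of the next lemma is the usual energy argument for extinction in finite time; see~\cite{ADS}.

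\begin{lemma}[Capture by the Crease]\label{capture}
Suppose that $|x|$ and $\sigma$ at the initial point, and $|x-\ell|$ and $\sigma$ at the terminal point, are sufficiently small. Suppose also that a feasible curve of length at most $2\ell$ joins the data.
\begin{enumerate}
\item[(a)] Every optimal approach meets the crease at a first time $T$, with $x\le\ell/4$, and follows it thereafter. For $s\le T$,
\begin{equation}\label{nondeg}
\sigma\asymp T-s.
\end{equation}
\item[(b)] The part up to $\Sigma$ of any solution of {\rm (P)} is an optimal approach.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Optimal approaches exist by compactness. For such a curve let $E(x):=\int_x^{\ell/2}\sigma^2$. Compare it with the curve that lands from $x$ by Lemma~\ref{landing} and then follows the crease. By~\eqref{excess},
\begin{equation}\label{energy}
E(x)\le C\sigma(x)^3,
\end{equation}
provided that there is room to land. This applies at the initial point $x_0$. Since $\sigma$ is Lipschitz, it follows that $\sigma\le C\sigma(x_0)$ everywhere. So \eqref{energy} holds for all $x\le\ell/4$.

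As $E_x=-\sigma^2$, we get $(E^{1/3})_x\le-c$ while $E>0$. Thus $E$ vanishes within a distance $C\sigma(x)$ of $x$. At an interior point with $w=0$ we also have $w_x=0$, and hence $E=0$. This proves the first assertion and the lower bound in~\eqref{nondeg}. The upper bound is the Lipschitz property.

(b) For a solution over $[x_0,x_f]$, let $E(r)$ be the integral of $\sigma^2$ over $[x_0+r,x_f-r]$. Landing from both ends gives, in the same way, $E\le C(-dE/dr)^{3/2}$ for $r\le\ell/4$, with $E(0)$ small. Hence $E(\ell/4)=0$, and the solution crosses $\Sigma$ along the crease. By (a), its initial part can be replaced by any optimal approach. That part is therefore itself optimal.
\end{proof}

\subsection{The switching vector}

From now on, optimal approaches are as in Lemma~\ref{capture} and start off the walls. Write the dynamics as $\dot z=v$, $\dot v=\omega\times v$, with $v\in S^2$ and $|\omega|\le1$. The Hamiltonian is
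\[
H=\lambda_0+\ip{p}{v}-\ip{\Lambda}{\omega\times v},\qquad \Lambda\perp v.
\]
We call $\Lambda$ the {\em switching vector} and put $\lambda:=|\Lambda|$.

We apply the maximum principle for state constraints and free final time \cite[Section~5.2]{IT} in a chart of $S^2$; see also \cite[Chapter~9]{Vinter}. It provides a number $\lambda_0\ge0$, a function $p$ of bounded variation, a Lipschitz function $\Lambda$, and measures $\mu_i\ge0$ supported on $\{s:h_i(z(s))=0\}$. They do not all vanish, and
\begin{equation}\label{PMP}
dp=\sum_i\nabla h_i(z)\,d\mu_i,\qquad
\frac{d}{ds}(v\times\Lambda)=v\times p,\qquad
\Lambda=\lambda\ddot z,\qquad
\lambda_0+\ip{p}{v}=\lambda,
\end{equation}
the last three relations holding almost everywhere. At the final time, $\Lambda=0$ and $p(s_f+)\perp\Sigma$. Since $\ip{\dot\Lambda}{v}=-\lambda$, we obtain
\begin{equation}\label{Lamdot}
\dot\Lambda=p+(\lambda_0-2\lambda)v.
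\end{equation}

We shall use the {\em remaining time} $t:=T-s$ as the variable, with primes denoting $d/dt$. A {\em contact with wall $i$} is a value $t\in[0,T]$ at which $h_i(z)=0$. The derivative of $h_i(z)$ vanishes there too. Only $t=0$ is a contact with both walls. The words ``first'' and ``next'' always refer to the direction of motion, that is, to decreasing $t$. Put
\[
m_i(t):=\mu_i\big((T-t,T]\big).
\]
This function is nondecreasing, and is constant between contacts with wall $i$.

\begin{lemma}[Equation for the Switching Vector]\label{mult}
We have $\lambda_0+m_1(T)+m_2(T)>0$. Moreover, $\Lambda=0$ at $t=0$, and
\begin{equation}\label{Lam}
\Lambda'(t)=\sum_i\int_{[0,t)}\nabla h_i(z)\,dm_i+\lambda_0\int_0^t\ddot z+2\lambda v .
\end{equation}
\end{lemma}
\begin{proof}
The crease has curvature less than one. So $\Lambda=0$ for $s\ge T$, and \eqref{Lamdot} gives $p=-\lambda_0v$ there. Integrating $dp$ backwards and substituting in \eqref{Lamdot} yields \eqref{Lam}.

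If $\lambda_0+m_1(T)+m_2(T)=0$, then $p$ and $\Lambda$ vanish on $[0,s_f)$. A final jump of $p$ would be both normal and tangent to the crease, so $p(s_f+)=0$ as well. The gradients $\nabla h_i$ are independent, so $\mu_1=\mu_2=0$. All multipliers then vanish, a contradiction.
\end{proof}

Where $\lambda>0$, the principal normal $N=\Lambda/\lambda$ is locally Lipschitz. Let $B:=v\times N$, and let $\tau$ be the torsion. The quantity $M:=\ip{p}{v\times\Lambda}$ satisfies, by \eqref{PMP} and \eqref{Lamdot},
\begin{equation}\label{M}
M=\det(v,\Lambda,\dot\Lambda)=\lambda^2\tau,\qquad
dM=\sum_i\ip{\nabla h_i}{v\times\Lambda}\,d\mu_i .
\end{equation}
So $M$ is constant on an arc without contacts. If this constant is not zero, the arc is a smooth unconstrained extremal with curvature one and nonvanishing torsion, that is, a helicoidal arc. Where $\lambda>0$ we also have, almost everywhere,
\begin{equation}\label{third}
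\frac{d^3}{ds^3}h_i(z)=\tau\ip{\nabla h_i}{B}+G_i(z,v,N),
\end{equation}
with $G_i:=-\ip{\nabla h_i}{v}+3D^2h_i(v,N)+D^3h_i(v,v,v)$. Note that $G_i(q,e,u_i)=-\gamma_i$.

\begin{remark}\rm
Between contacts, $\dot\lambda^2+(\lambda-\lambda_0)^2+M^2/\lambda^2=|p|^2$ wherever $\lambda>0$. For $M=0$ this is the equation of the phase portraits in~\cite{Kaya}.
\end{remark}

\section{The Abnormal Limit}

\subsection{Magnified extremals}

Consider a sequence of optimal approaches whose landing points $z(T)$ tend to $q$. Take scales $\rho\to0$ and times $\bar t\le T$ with $\bar t/\rho\to L>0$. Normalize the multipliers so that $\rho\lambda_0+m_1(\bar t)+m_2(\bar t)$ is bounded, and pass to
\[
\rho^{-2}w(\rho t),\qquad \rho^{-1}\Lambda(\rho t),\qquad m_i(\rho t),\qquad \rho\lambda_0 .
\]
Differentiating $h_i(z)$ twice gives $w''=k+\ddot z+o(1)$, and \eqref{Lam} gives $\lambda=O(\rho)$. By the theorems of Arzel\`a--Ascoli and Helly, a subsequence converges: the curves in $C^1$, the switching vectors uniformly, the $m_i$ pointwise, and $\ddot z(\rho t)$ weakly to a function $u$. We keep the same letters for the limit. On $[0,L]$ it satisfies
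\begin{gather}
w\in K,\qquad w''=k+u,\qquad |u|\le1,\qquad w(0)=w'(0)=0,\qquad |w|+|w'|^2\ge ct^2,\label{model1}\\
\Lambda(0)=0,\qquad \Lambda'=m_1n_1+m_2n_2+\lambda_0\int_0^tu,\qquad \Lambda=|\Lambda|\,u.\label{model2}
\end{gather}
The last inequality in \eqref{model1} comes from \eqref{nondeg}. Each $m_i$ is nonnegative and nondecreasing, and is constant on open intervals where $\ip{n_i}{w}>0$. We call any such system a {\em model extremal}. It is {\em abnormal} if $\lambda_0=0$ and $\Lambda\not\equiv0$. Motion starts at $t=L$, and we extend $w$ by zero to $t<0$.

\begin{lemma}[Rigidity of Abnormal Extremals]\label{rigid}
Let $w$ be an abnormal model extremal.
\begin{enumerate}
\item[(a)] If $\tilde w:[0,L]\to K$ has $|\tilde w''-k|\le1$ and the same value and derivative as $w$ at $L$, then $\tilde w''=w''$ almost everywhere on $\{\Lambda\ne0\}$.
\item[(b)] If $\ip{n_1}{w(L)}=\ip{n_1}{w'(L)}=0$, then $u\equiv u_1$ and $w=\alpha_1t^2f_1/2$ on $[0,L]$.
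\end{enumerate}
\end{lemma}
\begin{proof}
(a) Count $m_i(0+)$ as an atom of $dm_i$ at zero. Two integrations by parts give
\[
\int_0^L\ip{\Lambda}{w''-\tilde w''}\,dt=\sum_i\int\ip{n_i}{w-\tilde w}\,dm_i=-\sum_i\int\ip{n_i}{\tilde w}\,dm_i\le0.
\]
The first integrand equals $|\Lambda|-\ip{\Lambda}{\tilde w''-k}\ge0$. So it vanishes, which gives (a).

(b) Write $w(L)=Af_1$ and $w'(L)=Vf_1$, with $A\ge0$, and let $s=L-t$. Suppose that $V\le0$ or $V^2<2\alpha_1A$. Then, for some $\alpha\in[0,\alpha_1)$, the curve $\tilde w=(A-Vs+\alpha s^2/2)f_1$ stays in $K$. Since $|\alpha f_1-k|<1$, this contradicts (a).

So $V>0$ and $V^2\ge2\alpha_1A$. We have $\ip{u_1}{w''}\le\alpha_1\ip{u_1}{f_1}$, with equality only where $w''=k+u_1$. By (A2), $\ip{u_1}{\cdot}\ge0$ on $K$. At $s=V/\alpha_1$, therefore,
\[
0\le\ip{u_1}{w}\le\ip{u_1}{f_1}\big(A-V^2/(2\alpha_1)\big)\le0.
\]
Hence $w''=k+u_1$ up to that moment, at which $w$ is for the first time at rest at the origin. By \eqref{model1}, that moment is $t=0$.
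\end{proof}

\subsection{Critical contacts}

Fix $C_0\ge2(1+\max u_{ij})/\min u_{ij}$. Let $\{i,j\}=\{1,2\}$. A contact $t>0$ of an optimal approach with wall $i$ is called {\em $\delta$-critical} if
\[
t\le\delta,\qquad |z(T)-q|\le\delta,\qquad m_j(t)>0,\qquad m_i(t)\le C_0m_j(t),\qquad \lambda_0t\le\delta\,m_j(t).
\]
The last inequality says that the multipliers are nearly abnormal on the scale $t$. In this subsection, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over all optimal approaches and their $\delta$-critical contacts.

\begin{lemma}[State at a Critical Contact]\label{contact}
Let $t_0$ be a $\delta$-critical contact with wall~$1$, and let $b\in[0,t_0)$ be the next contact with wall~$2$. Put $r:=m_2(t_0)/u_{12}$. Then
\[
b=o(t_0),\qquad \Lambda(t_0)=rt_0\,(u_1+o(1)),\qquad m_1(t_0/2)=r\,(u_{11}+o(1)).
\]
\end{lemma}
\begin{proof}
Take any sequence with $\delta\to0$, normalize $r=1$, and magnify with $\rho=\bar t=t_0$. Along a subsequence we obtain a model extremal on $[0,1]$ with $\lambda_0=0$, and $b/t_0\to b_*$. The function $\ip{n_1}{w}$ and its derivative vanish at $1$. The same holds for $\ip{n_2}{w}$ at $b_*$. So \eqref{model1} excludes $b_*=1$.

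On $(b_*,1)$ we have $m_2=u_{12}>0$, and hence the limit is abnormal. By Lemma~\ref{rigid}(b), $w=\alpha_1t^2f_1/2$, which forces $b_*=0$. Now $\Lambda$ is parallel to $u_1$, and its $n_2$-coordinate is $u_{12}t$. Therefore $\Lambda=tu_1$, and $m_1=u_{11}$ on $(0,1)$. The limit is the same for all subsequences, which proves the lemma.
\end{proof}

\begin{lemma}[Passage from One Wall to the Other]\label{passage}
In the setting of Lemma~\ref{contact}, let $a$ be the infimum of the contacts with wall~$1$ in $(b,t_0]$. Let $I:=[a,t_0]$ if $b>0$, and $I:=(0,t_0]$ if $b=0$. For small $\delta$ the following hold.
\begin{enumerate}
\item[(a)] On $I$ we have $\Lambda=rt\,(u_1+o(1))$, the measure $dM$ in \eqref{M} is nonnegative, and
\begin{equation}\label{third1}
\frac{d^3}{ds^3}h_1(z)=\tau\,\big(\ip{u_1}{f_1}+o(1)\big)-\gamma_1+o(1).
\end{equation}
\item[(b)] If $b>0$, then $b=o(a)$, and $b$ is a $\delta$-critical contact with wall~$2$, with
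\begin{equation}\label{improve}
\frac{\lambda_0\,b}{m_1(b)}\le\frac12\,\frac{\lambda_0\,t_0}{m_2(t_0)}\,.
\end{equation}
\item[(c)] If $b>0$, then the arc $b<t<a$ is helicoidal, with $M\asymp r^2b$, and
\begin{equation}\label{law}
b\log(a/b)=(\kappa_1+o(1))\,a^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $r=1$. By \eqref{Lam} and the definition of a critical contact,
\begin{equation}\label{approx}
\Lambda'=m_1n_1+m_2n_2+o(1)\quad\mbox{on }(0,t_0).
\end{equation}
On $(b,t_0]$ we have $m_2=u_{12}$. Hence every contact with wall~1 in this interval is $\delta$-critical, and Lemma~\ref{contact} applies to each of them. If $a>0$, then $a$ is such a contact. In that case $b=o(a)$ and, since $m_1$ is constant on $(b,a)$,
\begin{equation}\label{slope}
m_1=u_{11}+o(1),\qquad \Lambda'=u_1+o(1)\quad\mbox{on }(b,a).
\end{equation}

(a) By \eqref{approx}, the coordinates of $\Lambda(t)/t$ are, up to $o(1)$, the averages of $m_1$ and $m_2$ over $(0,t)$. These averages are nondecreasing in $t$. By Lemma~\ref{contact}, they equal $u_{11}+o(1)$ and $u_{12}+o(1)$ at every contact with wall~1 in $(b,t_0]$. So they do between any two such contacts. If $b=0<a$, then \eqref{slope} covers the remaining interval $(0,a)$. This proves the formula for $\Lambda$. It gives $N=u_1+o(1)$ and, by \eqref{dets}, $\ip{\nabla h_1}{B}=\ip{u_1}{f_1}+o(1)>0$. The other two claims follow from \eqref{M} and \eqref{third}.

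(b) Since $b>0$ is not a contact with wall~1, \eqref{slope} gives $m_1(b)=u_{11}+o(1)$. Also $m_2(b)\le u_{12}$ and $b=o(t_0)$. All the assertions follow.

(c) Apply Lemma~\ref{contact} at $b$, with the indices exchanged. It gives $\Lambda(b)=\theta b\,(u_2+o(1))$, where
\[
\theta:=\frac{u_{11}}{u_{21}}=\frac{\ip{u_1}{f_2}}{\ip{u_2}{f_2}}\,.
\]
Together with \eqref{slope}, this yields
\[
\Lambda(t)=\theta b\,u_2+(t-b)\,u_1+o(t),\qquad b\le t\le a.
\]
Evaluating the constant $M=-\det(v,\Lambda,\Lambda')$ as $t\downarrow b$, we find $M=(\theta\sin\psi+o(1))\,b>0$. Thus the arc is helicoidal. On it, $\lambda\asymp t$ and
\[
N=u_1+o(1)+O(b/t),\qquad
\tau=\frac{M}{\lambda^2}=\big(\theta\sin\psi+o(1)+O(b/t)\big)\,\frac{b}{t^2}\,.
\]

Let $h(t)$ denote $h_1(z)$, and let $Q(t):=(t-b)(a-t)$. We have $h(a)=h'(a)=0$. By \eqref{nondeg}, $h(b)=O(b^2)$ and $h'(b)=O(b)$. Integration by parts gives
\[
\int_b^ah'''Q\,dt=(a-b)\,h'(b)+2h(b)=O(ab).
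\]
On the other hand, $-h'''$ is given by \eqref{third}, and
\[
\int_b^a\frac{b}{t^2}\,Q\,dt=ab\log\frac ab+O(ab),\qquad
\int_b^aQ\,dt=\frac{(a-b)^3}{6}\,.
\]
The errors $O(b/t)$ contribute $O(ab)$ to the integral. Since $\log(a/b)\to\infty$, we conclude that
\[
\big(\theta\sin\psi\,\ip{u_1}{f_1}+o(1)\big)\,ab\log\frac ab=\big(\gamma_1+o(1)\big)\,\frac{a^3}{6}\,.
\]
By \eqref{kappa}, this is \eqref{law}.
\end{proof}

\subsection{An open set of endpoint data}

It remains to produce one critical contact. Define
\[
\Lambda_*(t):=t\,u_1+\max(t-1,0)\,n_1,\qquad
w_*'':=k+\Lambda_*/|\Lambda_*|,\qquad w_*(0)=w_*'(0)=0.
\]
On $[0,1]$ we have $w_*=\alpha_1t^2f_1/2$. For $t>1$ the direction of $\Lambda_*$ turns from $u_1$ towards $n_1$, so that $\ip{n_1}{w_*''}>0$. Fix $t_*>1$ so close to $1$ that $w_*$ lies in the interior of $K$ on $(1,t_*]$. Then $w_*$ is an abnormal model extremal on $[0,t_*]$. Its initial state, in the direction of motion, is $\xi_*:=(w_*(t_*),-w_*'(t_*))$.

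For small $\varepsilon>0$, the curve $w=(1-\varepsilon)w_*$ satisfies $|w''-k|\le1-\varepsilon(1-|k|)$. By modifying it near $t_*$, we find an open ball $O_\varepsilon$ about $(1-\varepsilon)\xi_*$, of radius at most $\varepsilon$, with the following property. Every state in $O_\varepsilon$ can be brought to rest at the origin in time $t_*$, within $K$, and with $|w''-k|\le1-\varepsilon(1-|k|)/2$. Define two nonempty open sets of oriented points:
\begin{align*}
U&:=\{(x,w,w_x)=(x,\rho^2\xi_1,\rho\,\xi_2):\ |x|<\rho_0,\ \ 0<\rho<\rho_0,\ \ (\xi_1,\xi_2)\in O_\varepsilon\},\\
U_f&:=\{(x,w,w_x):\ |x-\ell|<\rho_0,\ \ \sigma<\rho_0,\ \ \ip{n_i}{w_x}^2<\eta\ip{n_i}{w}\ \mbox{ for }i=1,2\}.
\end{align*}
We always take $\rho_0$ small in terms of $\varepsilon$. The rescaled curves then obey the true curvature bound, so every point of $U$ can be joined to the crease. Every point of $U_f$ is safe in the reversed direction. Thus all data in $U\times U_f$ are joined by a feasible curve of length at most $2\ell$, and Lemma~\ref{capture} applies.

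\begin{lemma}[The First Contact]\label{first}
For every $\delta>0$ one can choose $\varepsilon$ and $\rho_0$ so that the following holds. Every optimal approach from $U$ begins with a helicoidal arc with $M<0$, which ends at its first contact. This contact is with wall~$1$ and is $\delta$-critical.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\varepsilon,\rho_0\to0$. Let $\rho$ be the scale of the initial point in the definition of $U$. By \eqref{nondeg}, $T\asymp\rho$. By Lemma~\ref{mult}, we may normalize $\rho\lambda_0+m_1(T)+m_2(T)=1$. Magnification with $\bar t=T$ gives a model extremal $w$ on some $[0,L]$, with initial state $\xi_*$. The normalization survives in the limit, because there are no contacts near the start.

Apply Lemma~\ref{rigid}(a) to $w_*$, taking a time shift of $w$ as $\tilde w$. It shows that $w$ follows $w_*$ until it comes to rest at the origin. By \eqref{model1}, $L=t_*$ and $w=w_*$.

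We now identify the limit multipliers. On $(1,t_*)$ we have $\Lambda''=\lambda_0u$ and $\Lambda=\lambda u$, where $u=\Lambda_*/|\Lambda_*|$. The polar angle $\varphi$ of $u$ has $\varphi'\ne0$, and
\[
(\lambda^2\varphi')'=0,\qquad \lambda''-\lambda\varphi'^2=\lambda_0 .
\]
The function $|\Lambda_*|$ satisfies the same equations with $\lambda_0$ replaced by zero. The first equation gives $\lambda=r|\Lambda_*|$ for a constant $r$. The second then gives $\lambda_0=0$, and the normalization gives $r>0$.

Hence $m_1=r(u_{11}+1)$ and $m_2=ru_{12}$ on $(1,t_*)$. Since $\ip{n_2}{w_*}>0$ for $t>0$, the function $m_2$ keeps this value on $(0,t_*)$. On $(0,1)$ the vector $\Lambda$ is parallel to $u_1$, so $m_1=ru_{11}$ there. Thus $m_1$ jumps at $t=1$.

It follows that the approximating curves have their first contact at $t=\rho(1+o(1))$, and that it is with wall~1. There $m_2\to ru_{12}$, $m_1\le r(u_{11}+1)+o(1)$ and $\lambda_0t\to0$. So this contact is eventually $\delta$-critical. On the preceding arc, $M/\rho\to-r^2\det(e,u_1,n_1)<0$. This contradicts the choice of the sequence.
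\end{proof}

\begin{remark}\rm
The proof shows that $w_*$ has no normal multiplier. This is what forces all nearby optimal approaches to be nearly abnormal. In the plane without obstacles, by contrast, every abnormal solution is also normal \cite[Corollary~2]{Kaya}.
\end{remark}

\section{Chattering Markov-Dubins Curves}

\subsection{Main results}

\begin{theorem}[Stable Chattering]\label{main}
Suppose that {\rm (A1)--(A3)} hold at $q$. Then there is a nonempty open set $D\subset(\R^3\times S^2)^2$ of endpoint data for which Problem~{\rm (P)} has a solution, and every solution has the following properties.
\begin{enumerate}
\item[(a)] There are times $0=s_0<s_1<s_2<\cdots$ converging to some $T<s_f$. On $[0,T)$ the path touches wall~$1$ exactly at $s_1,s_3,\ldots$ and wall~$2$ exactly at $s_2,s_4,\ldots$\,. From time $T$ it follows the crease for a positive length.
\item[(b)] Each arc $(s_n,s_{n+1})$ is helicoidal. At each $s_n$, $n\ge1$, the torsion jumps to the opposite sign. In particular, the path is not piecewise $C^3$.
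\item[(c)] The remaining times $t_n:=T-s_n$ satisfy
\[
t_{n+1}=(\kappa_i+o(1))\,\frac{t_n^2}{\log(1/t_n)}\qquad(n\to\infty),
\]
where $i$ is the wall touched at $s_n$, and $\kappa_i>0$ is the number \eqref{kappa} evaluated at $z(T)$.
\end{enumerate}
For data in any given compact subset of $D$, these conclusions remain true for all smooth pairs that are sufficiently close to $(h_1,h_2)$ in the $C^4$ norm on a fixed neighbourhood of $q$.
\end{theorem}
\begin{proof}
Fix a small $\delta$, choose $\varepsilon$ and $\rho_0$ by Lemma~\ref{first}, and put $D:=U\times U_f$. Solutions exist, and by Lemma~\ref{capture} each of them begins with an optimal approach. Its first contact is $\delta$-critical.

Let $t_0$ be any $\delta$-critical contact, say with wall~1, and let $a$, $b$ and $I$ be as in Lemma~\ref{passage}. We claim that $b>0$ and $a=t_0$. By Rolle's theorem, the second derivative of $h_1(z)$ has at least two zeros between any two contacts with wall~1. So it cannot be strictly decreasing between them.

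Suppose that $b=0$. On $I$, the quantity $M$ is nondecreasing in $s$, and it tends to zero at the landing point because $|M|\le\lambda|p|$. Hence $\tau\le0$ on $I$. By \eqref{third1} and (A3), the third $s$-derivative of $h_1(z)$ is negative between the contacts $t_0$ and $0$. This is impossible, so $b>0$.

By \eqref{law}, $b=o(a^2)$. On $I=[a,t_0]$, the quantity $M$ is at most its value on the subsequent arc $(b,a)$, which is $O(r^2b)$. Therefore $\tau\le Cb/a^2=o(1)$ on $I$, and \eqref{third1} is again negative. This excludes $a<t_0$ and proves the claim.

By the claim and Lemma~\ref{passage}, the contact that follows a $\delta$-critical contact is with the other wall. It is again $\delta$-critical, and its remaining time is positive and at most half as large. Induction gives (a). By Lemma~\ref{passage}(c), $M>0$ on the arcs from wall~1 to wall~2. By symmetry, $M<0$ on the arcs from wall~2 to wall~1, as it is on the initial arc. Since $\lambda$ is continuous and positive at each contact, (b) follows from \eqref{M}.

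For (c), fix a solution. Conditions (A1)--(A3) hold at $z(T)$. Lemmas~\ref{contact} and~\ref{passage} use only \eqref{nondeg} and the equations of Section~3.2, so they remain valid with $z(T)$ in place of $q$, and with a larger $C_0$. By \eqref{improve}, the contact $t_n$ is then $\delta_n$-critical, where $\delta_n\to0$. Hence
\[
t_{n+1}\log(t_n/t_{n+1})=(\kappa_i+o(1))\,t_n^2 .
\]
The ratio $X_n:=t_n/t_{n+1}$ tends to infinity and satisfies $X_n^{-1}\log X_n\sim\kappa_it_n$. So $\log X_n\sim\log(1/t_n)$, which gives (c).

Finally, let $\tilde h=(\tilde h_1,\tilde h_2)$ be $C^4$-close to $h=(h_1,h_2)$. Define $x$ using the perturbed crease, and define $w$ by $\ip{n_i}{w}=\tilde h_i(z)$ with the original $n_i$. The constraint is still $w\in K$, and the constants in Section~3 can be chosen independently of $\tilde h$. Add $\|\tilde h-h\|_{C^4}\le\delta$ to the definition of a critical contact, and assume $\|\tilde h-h\|_{C^4}\le\rho_0$ in Section~4.3. The magnified limits are then the same as before, so the lemmas of Section~4 and the argument above apply unchanged. The conclusions thus hold on the set $U\times U_f$ defined by the same formulas in the perturbed coordinates. These coordinates converge in $C^1$ to the original ones as $\tilde h\to h$. Hence this set eventually contains any given compact subset of $D$.
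\end{proof}

Condition (A3) cannot be dropped from this construction.

\begin{theorem}[Finite Structure for the Opposite Twist]\label{finite}
Suppose that {\rm (A1)} and {\rm (A2)} hold at $q$ and that $\gamma_1<0$. Then, for suitably small $\varepsilon$ and $\rho_0$, every solution of {\rm (P)} with data in $U\times U_f$ reaches the crease after exactly two arcs: a helicoidal arc, and a smooth arc of curvature one on wall~$1$.
\end{theorem}
\begin{proof}
Take a small $\delta$, and apply Lemma~\ref{passage} to the first contact $t_0$ given by Lemma~\ref{first}. Since $\kappa_1<0$, relation \eqref{law} cannot hold. So $b=0$ and $I=(0,t_0]$.

Suppose that the path leaves wall~1 between two consecutive contacts in $[0,t_0]$. On this excursion $M$ is constant. Let $g$ be the third $s$-derivative of $h_1(z)$. At a zero of $g$, \eqref{third1} gives $\tau=\gamma_1/\ip{u_1}{f_1}+o(1)<0$. At such a point, compare the $n_2$-coordinate of
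\[
\dot\Lambda=\dot\lambda N-\lambda v+\lambda\tau B
\]
with \eqref{approx}. This gives $\dot\lambda/\lambda=-(1+o(1))/t$, and hence $\dot\tau=-2\tau\dot\lambda/\lambda\le-c/t$. Differentiating \eqref{third}, we obtain $\dot g\le-c/t+C<0$.

So $g$ cannot pass from negative to positive values. But $h_1(z)$ is positive on the excursion and has double zeros at both ends. Its second derivative therefore takes positive, negative and positive values in this order, a contradiction.

The path thus stays on wall~1 throughout $I$. Its curvature there is one, since $\Lambda\ne0$. Its normal is the solution near $u_1$ of $\ip{\nabla h_1}{N}+D^2h_1(v,v)=0$, which depends smoothly on $(z,v)$. Hence the arc is smooth.
\end{proof}

\subsection{Examples}

\noindent{\bf Example 1 (Two Ellipsoids)}\\[2mm]
With the upper sign for $i=1$, let
\[
\sqrt5\,h_i(z)=z_3+\tfrac15z_1^2\mp(2+z_1)z_2+2z_2^2+z_3^2 .
\]
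The quadratic parts are positive definite, so the obstacles are ellipsoids. Take $q=0$ and $e=(1,0,0)$. Near $q$ the crease lies in the plane $z_2=0$, and
\[
k=(0,0,\tfrac25),\qquad n_i=\frac{(0,\mp2,1)}{\sqrt5},\qquad
f_i=\frac{(0,\pm1,2)}{\sqrt5},\qquad u_i=(0,\pm\tfrac35,\tfrac45).
\]
We find
\[
\ip{n_i}{k}=\frac{2}{5\sqrt5},\qquad \ip{u_1}{f_2}=\ip{u_2}{f_1}=\frac1{\sqrt5},\qquad \gamma_i=\frac{9}{5\sqrt5}\,.
\]
So (A1)--(A3) hold, and Theorem~\ref{main} applies to this pair of ellipsoids and to all nearby pairs. Since $\sin\psi=24/25$, the constants at $q$ are $\kappa_1=\kappa_2=5/16$.\\

\noindent{\bf Example 2 (A Valley)}\\[2mm]
Omitting the terms $2z_2^2+z_3^2$ changes none of these quantities. Near the origin the constraints then say that the path stays above the terrain
\[
z_3=(2+z_1)\,|z_2|-\tfrac15z_1^2 .
\]
This is a V-shaped valley that narrows as $z_1$ increases. Theorem~\ref{main} gives an open set of chattering descents in that direction. Replacing $e$ by $-e$ changes the signs of the $\gamma_i$. By Theorem~\ref{finite}, the corresponding descents in the widening direction reach the valley floor after two arcs.

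\section{Conclusion and Further Work}

We have shown that, under three open conditions at a crease between two smooth obstacles, Markov-Dubins paths in space have infinitely many arcs for an open set of endpoint data (Theorem~\ref{main}). The exact reduction to finitely many switching times in~\cite{Kaya} therefore has no general counterpart for spatial obstacles, even when these are ellipsoids in general position. On the other hand, the contacts accumulate so quickly that only $O(\log\log(1/\epsilon))$ of them are farther than $\epsilon$ from the landing point. This suggests that a method with a few helicoidal arcs may still be very accurate. An error estimate for such a method remains to be found.

We have not shown that (A1)--(A3) are necessary for chattering; Theorem~\ref{finite} concerns only the data constructed here. Our argument also needs both a crease and twisted walls. It does not decide whether shortest paths always have finitely many arcs around a single analytic obstacle, or among polyhedra.

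\end{document}
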